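\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\mathsf{prox}}
\newcommand{\norm}[1]{\|#1\|_2}

\title{A Short Proof of Fast Convergence for Projective Proximal Gradient Descent: Endpoints Are Crossed in One Direction Only}
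\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projective Proximal Gradient Descent (PPGD), due to Yang and Li, minimizes the sum of a smooth convex function and a separable piecewise convex regularizer. Their main theorem says that the iterates settle on fixed convex pieces, that the objective then converges at the rate $\cO(1/k^2)$, and that limit points on these pieces are optimal there and critical. We give a short proof, under a weaker step size condition, from one observation: a coordinate can cross a given endpoint in only one direction. Hence the pieces change at most $d(M-1)$ times, for $d$ coordinates and $M$ pieces, and no sufficient decrease estimate is needed. The proof also shows that the theorem needs a correction. The published algorithm can stall at a noncritical point, and we give an example. We prove the first two conclusions for every run, and the others for every run that does not stall. A one-line repair of the algorithm rules out stalling, and all the conclusions then hold without exception.
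\end{abstract}

\section{INTRODUCTION}

Many regularizers in sparse learning are nonconvex and nonsmooth, yet convex on each of a few intervals. \citet{yang2023} designed PPGD for the resulting problems
\begin{equation}\label{eq:problem}
\min_{\bx\in\RR^d} F(\bx)=g(\bx)+\sum_{i=1}^d f(\bx_i),
\end{equation}
in which $g$ is smooth and convex and $f$ is piecewise convex. This paper gives a simpler proof of their convergence theorem.

\begin{definition}\label{def:piecewise}
A lower semicontinuous function $f\colon\RR\to\RR$ is \emph{piecewise convex} if $\RR$ is partitioned into intervals $\cR_1,\ldots,\cR_M$, called \emph{pieces} and listed from left to right, on each of which $f$ is convex. A finite endpoint $q$ belongs to the piece on its left if $f$ is left continuous at $q$, and to the piece on its right if $f$ is only right continuous at $q$. Otherwise $\{q\}$ is itself a piece.
\end{definition}

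A finite endpoint $q$ of $\cR_m$ is of one of three types. It is
\begin{itemize}[nosep]
\item a \emph{kink} if $f$ is continuous at $q$;
\item a \emph{drop} of $\cR_m$ if $f$ is discontinuous at $q$ and $q\notin\cR_m$;
\item a \emph{wall} of $\cR_m$ if $f$ is discontinuous at $q$ and $q\in\cR_m$.
\end{itemize}
By lower semicontinuity, $f$ jumps down when we leave a piece through a drop, and up when we leave through a wall. The border between two adjacent pieces is either a kink, or a drop of one and a wall of the other. Let $J>0$ be the smallest jump, with $J=\infty$ if there is none. Let $R_0$ be the least length of a piece that is not a single point.

For example, the capped-$\ell^1$ penalty $\lambda\min\{|x|,b\}$ has kinks at $\pm b$. The indicator penalty $\lambda\mathbf{1}_{\{x<\tau\}}$ and the $\ell^0$ penalty $\lambda\mathbf{1}_{\{x\ne0\}}$ have only drops and walls.

\subsection{Main Assumption}

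We use the following part of Assumption 1 of \citet{yang2023}.

\begin{assumption}\label{as:main}
(a) $g$ is convex, $\nabla g$ is $L_g$-Lipschitz, and $F$ is coercive. (b) $f$ is $F_0$-Lipschitz on each piece. (c) At each kink, the left derivative $p^-$ and the right derivative $p^+$ of $f$ satisfy $p^->p^+$.
\end{assumption}

By (c), we can fix $s_0\in(0,R_0)$ so small that at every kink $q$,
\begin{equation}\label{eq:s0}
f(q+r)\le f(q)+p^-r,\qquad f(q-r)\le f(q)-p^+r\qquad(0\le r<s_0).
\end{equation}

\subsection{Main Results and Contributions}

Theorem 4.4 of \citet{yang2023} asserts that the pieces are eventually fixed, that an explicit $\cO(1/k^2)$ bound holds, and that limit points on the final pieces are optimal there and critical. Our version is Theorem~\ref{thm:main}.

\begin{enumerate}[leftmargin=*]
\item \textbf{A simpler proof.} The original proof, the only one we know, shows that every change of pieces lowers $F$ by a fixed amount. This requires a quantitative analysis of each crossing of a kink. We look only at the sign of a partial derivative, and find that the piece index of each coordinate is monotone. The same sign also controls the acceptance test of the algorithm and keeps limit points off the kinks. As by-products, the step size condition is weaker, the number of changes is at most $d(M-1)$, and criticality needs no side condition.

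\item \textbf{A necessary correction.} The optimality and criticality assertions are false for the algorithm as published, because it can stall (Section~\ref{sec:example}). We prove that stalling is the only exception. It cannot occur if $f$ has no kinks, and after a one-line repair it cannot occur for any $f$. The other two assertions hold for every run.
\end{enumerate}

Three definitions in the original paper must also be read in the way its proofs use them: the small constant $s_0$, the gradient bound $G$, and the rule for single-point pieces. Appendix~\ref{sec:details} records these readings. The counterexample depends on none of them.

The plan of first fixing the pieces and then applying convex analysis is that of \citet{yang2023}. For the $\ell^0$ penalty it appears in \citet{lu2014} and in \citet{yang2019}, where the support is shown to shrink. The fact that walls cannot be crossed is Lemma B.4 of \citet{yang2023}, and our Lemma~\ref{lem:descent} keeps the qualitative part of their decrease estimate. The idea that momentum carries the extrapolated point to a kink comes from their Lemma B.5. What we add is that kinks are one-way too, together with the consequences of this fact.

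The convex part of the proof is the standard energy argument for monotone FISTA \citep{beck2009a,beck2009b}, written with a single test point as in \citet{chambolle2015}. The projection is handled by nonexpansiveness, as in \citet{gu2015} and \citet{yang2023}. We prove all of these ingredients below.

\subsection{Notations}

Vectors are bold, $\bx_i$ is the $i$-th coordinate of $\bx$, and $\nabla_i g$ is the $i$-th partial derivative. We write $P(x)=m$ if $x\in\cR_m$, and apply $P$ to vectors coordinatewise. For a function $\psi$ on $\RR$, $\prox_{s\psi}(b)$ denotes any minimizer of $\psi(v)+(v-b)^2/(2s)$.

\section{Roadmap to Fast Convergence by PPGD}

Let $q$ be a kink. The nonvanishing gradient assumption of \citet{yang2023} says that $\nabla_i g+p^-$ and $\nabla_i g+p^+$ have no zero on the hyperplane $\{\bx_i=q\}$. A hyperplane is connected, so each has a constant sign there. Crossing $q$ to the right requires $\nabla_i g+p^-<0$, and crossing to the left requires $\nabla_i g+p^+>0$. Since $p^->p^+$, at most one of these is possible. Jumps can only be crossed downward. Thus no coordinate returns to a piece it has left.

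On the final pieces, PPGD is monotone FISTA with a harmless projection, except that its acceptance test may veto a good step. If there are finitely many vetoes, the usual energy argument applies. If there are infinitely many, a scalar recursion shows that the run stalls.

\section{ALGORITHMS}

\subsection{The Surrogate Functions}

The surrogate $f_m$ equals $f$ on $\cR_m$. From a kink or drop of $\cR_m$ outward it is affine, with value and slope at that endpoint given by the limits from inside $\cR_m$. Beyond a wall it is constant, equal to the limit of $f$ at the wall from outside. Walls are the ``third case'' in the terminology of \citet{yang2023}. For an index vector $\bm$, put $F_{\bm}(\bx)=g(\bx)+\sum_i f_{\bm_i}(\bx_i)$.

For the analysis, let $\phi_m$ be $f_m$ with its values beyond walls replaced by $+\infty$. This function is closed and convex. It is $F_0$-Lipschitz on its domain, which contains $\overline{\cR_m}$.

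\subsection{Projective Proximal Gradient Descent}

Fix a step size $s>0$ and a constant $w_0\in(0,1]$. Let $t_0=0$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. For $k\ge1$ we have $t_k^2-t_k=t_{k-1}^2$ and $t_k\ge(k+1)/2$. Moreover $t_k$ increases and $t_k/t_{k+1}\to1$. Starting from $\bz^{(1)}=\bx^{(1)}=\bx^{(0)}$, iteration $k\ge1$ computes, for $i=1,\ldots,d$,
\begin{align}
\bu^{(k)}&=\bx^{(k)}+\frac{t_{k-1}}{t_k}(\bz^{(k)}-\bx^{(k)})+\frac{t_{k-1}-1}{t_k}(\bx^{(k)}-\bx^{(k-1)}),\label{eq:u}\\
\bw_i^{(k)}&=\text{the projection of $\bu_i^{(k)}$ onto }\overline{\cR_{P(\bx_i^{(k)})}}\cap[\bx_i^{(k)}-R_0,\bx_i^{(k)}+R_0],\label{eq:w}\\
\bz_i^{(k+1)}&=\prox_{sf_{P(\bx_i^{(k)})}}\big(\bw_i^{(k)}-s\nabla_i g(\bw^{(k)})\big).\label{eq:z}
\end{align}
We say that coordinate $i$ \emph{leaves through} $q$ if $P(\bz_i^{(k+1)})\ne P(\bx_i^{(k)})$ and $q$ is the endpoint nearest to $\bw_i^{(k)}$ on the closed segment from $\bw_i^{(k)}$ to $\bz_i^{(k+1)}$. The iteration has one of three outcomes. The last two make up the Negative-Curvature-Exploitation routine of \citet{yang2023}.
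\begin{itemize}[leftmargin=*]
\item \emph{Rejected.} If $F_{P(\bx^{(k)})}(\bz^{(k+1)})>F(\bx^{(k)})$, then $\bx^{(k+1)}=\bx^{(k)}$.
\item \emph{Vetoed.} Otherwise, if some coordinate leaves, and every leaving coordinate $i$ leaves through a kink $q$ with
\begin{equation}\label{eq:veto}
|\bz_i^{(k+1)}-q|<w_0\,|\bz_i^{(k+1)}-\bw_i^{(k)}|,
\end{equation}
then $\bx^{(k+1)}=\bx^{(k)}$.
\item \emph{Accepted.} Otherwise $\bx^{(k+1)}=\bz^{(k+1)}$, except that a coordinate leaving through $q$ stops at $q$ if $\{q\}$ is a piece.
\end{itemize}

\emph{Repaired PPGD} adds one rule: accept instead of vetoing if some leaving coordinate has $|\bw_i^{(k)}-\bx_i^{(k)}|=R_0$. The results of Section~\ref{sec:analysis} apply to both versions.

\section{Convergence Analysis}\label{sec:analysis}

A point $\bx$ is \emph{critical} if $\mathbf 0$ lies in the limiting subdifferential $\partial F(\bx)$. We only need Fermat's rule, that every local minimizer is critical \citep[Theorem 10.1]{rockafellar2009}. The next assumption is Assumption 2 of \citet{yang2023}. It is vacuous if $f$ has no kinks.

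\begin{assumption}\label{as:kink}
There is $\eps_0>0$ such that $|\nabla_i g(\bx)+p^-|\ge\eps_0$ and $|\nabla_i g(\bx)+p^+|\ge\eps_0$ for every kink $q$, every $i$, and every $\bx\in\RR^d$ with $\bx_i=q$.
\end{assumption}

\begin{definition}
A kink $q$ at the right end of $\cR_m$ is an \emph{exit} of $\cR_m$ for coordinate $i$ if $\nabla_i g+p^-\le0$ at some point of the hyperplane $\{\bx_i=q\}$. A kink at the left end is an exit if $\nabla_i g+p^+\ge0$ at some point of that hyperplane.
\end{definition}

By Assumption~\ref{as:kink} and connectedness, these inequalities extend, with margin $\eps_0$, to the whole hyperplane. Since $g$ is convex, $\nabla_i g$ is nondecreasing in $\bx_i$, so they extend to a half-space:
\begin{equation}\label{eq:exit}
\begin{aligned}
\text{right exit:}&\quad \nabla_i g(\bx)+p^-\le-\eps_0&&\text{whenever }\bx_i\le q,\\
\text{left exit:}&\quad \nabla_i g(\bx)+p^+\ge\eps_0&&\text{whenever }\bx_i\ge q.
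\end{aligned}
\end{equation}

The level set $\cL=\{\bx\mid F(\bx)\le F(\bx^{(0)})\}$ is bounded by coercivity. Put
\begin{equation}\label{eq:G}
G=\sup\{\norm{\nabla g(\bx)}\mid \|\bx-\bx'\|_\infty\le R_0\text{ for some }\bx'\in\cL\},\qquad H=G+\sqrt d\,F_0.
\end{equation}
Throughout this section, Assumptions~\ref{as:main} and~\ref{as:kink} hold and the step size satisfies
\begin{equation}\label{eq:step}
sL_g\le1,\qquad s(G+F_0)<s_0,\qquad 2sF_0(G+F_0)+sH(G+sL_gH)<J.
\end{equation}
The step size condition of \citet{yang2023} implies (\ref{eq:step}); see Appendix~\ref{sec:details}.

\begin{lemma}[One proximal step]\label{lem:step}
Suppose $\norm{\nabla g(\bw^{(k)})}\le G$. Fix $i$ and write $\bw=\bw^{(k)}$, $\bz=\bz^{(k+1)}$ and $m=P(\bx_i^{(k)})$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\bz_i$ is not beyond a wall of $\cR_m$. It equals $\prox_{s\phi_m}(\bw_i-s\nabla_i g(\bw))$, and $|\bz_i-\bw_i|\le s(|\nabla_i g(\bw)|+F_0)<s_0$.
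\item If coordinate $i$ leaves through a kink, then that kink is an exit of $\cR_m$ for $i$.
\item If $\cR_m$ has a right exit for $i$, then $\bz_i\ge\bw_i+s\eps_0$. If it has a left exit, then $\bz_i\le\bw_i-s\eps_0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Monotonicity]\label{lem:descent}
For all $k\ge1$, $\norm{\nabla g(\bw^{(k)})}\le G$ and $F(\bx^{(k+1)})\le F(\bx^{(k)})$.
\end{lemma}

\begin{theorem}[One-way crossing]\label{thm:oneway}
For each $i$, the sequence $P(\bx_i^{(k)})$ is monotone in $k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:descent}, Lemma~\ref{lem:step} applies to every iteration. Since $s_0<R_0$ and a coordinate stops at single-point pieces, it can move only to an adjacent piece. So it suffices to show that no border is crossed in both directions. A discontinuous border is a wall from one side. A kink crossed both ways would be a right exit of one piece and a left exit of the next. Then (\ref{eq:exit}) at $\bx_i=q$ would give $p^-<p^+$, contrary to Assumption~\ref{as:main}(c).
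\end{proof}

Hence there are $k_1\ge1$ and $\bm^*$ such that, for all $k\ge k_1$, $\bx^{(k)}$ lies in the convex set
\[
\cC=\{\bx\mid P(\bx)=\bm^*\}
\]
and $\bx^{(k+1)}\in\{\bx^{(k)},\bz^{(k+1)}\}$. Let $\Omega$ be the set of limit points of $\{\bx^{(k)}\}$ that lie in $\cC$. We say that the run \emph{stalls} if $\bx^{(k)}$ is eventually constant at a point that does not minimize $F$ over $\cC$.

\begin{lemma}[Vetoes]\label{lem:veto}
A run with infinitely many vetoes stalls. A run of repaired PPGD has finitely many vetoes.
\end{lemma}

\begin{theorem}[Convergence of PPGD]\label{thm:main}
Let Assumptions~\ref{as:main} and~\ref{as:kink} and condition (\ref{eq:step}) hold. For every run of PPGD, repaired or not, there is a finite $k_0\ge1$ with the following properties.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $P(\bx^{(k)})$ changes at most $d(M-1)$ times, and equals $\bm^*$ for all $k\ge k_0$.
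\item For every $\bx^*\in\Omega$ and all $k>k_0$,
\[
F(\bx^{(k)})-F(\bx^*)\le\frac4{k^2}\,U^{(k_0)},
\]
where
\[
U^{(k_0)}=\frac1{2s}\norm{(t_{k_0-1}-1)\bx^{(k_0-1)}-t_{k_0-1}\bz^{(k_0)}+\bx^*}^2+t_{k_0-1}^2\big(F(\bx^{(k_0)})-F(\bx^*)\big).
\]
\item Unless the run stalls, every $\bx^*\in\Omega$ satisfies $F(\bx^*)=\inf_{\cC}F$ and is a local minimizer of $F$ on $\RR^d$. In particular, $\mathbf 0\in\partial F(\bx^*)$.
\item The run does not stall if the repair is used, or if $f$ has no kinks.
\end{enumerate}
\end{theorem}

\begin{remark}
The exception in (3) is exact, because $F(\bx^*)>\inf_\cC F$ in a stalled run. It does not arise for the indicator and $\ell^0$ penalties, by (4). Under the original step size condition it does not arise for the capped-$\ell^1$ penalty either (Appendix~\ref{sec:details}). Also, \citet{yang2023} assert criticality only when the final pieces have no walls, a restriction that (3) does not need.
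\end{remark}

\textbf{Roadmap of the proof of Theorem~\ref{thm:main}.} The remaining proofs are in Appendix~\ref{sec:proofs}. Lemma~\ref{lem:veto} reduces the theorem to runs with finitely many vetoes. For these, Step 1 obtains the rate and optimality on $\cC$ from one energy inequality. Step 2 shows that no coordinate of $\bx^*$ is a kink, which gives local minimality.

\section{A STALLING EXAMPLE}\label{sec:example}

We show that unrepaired PPGD can stall under all the hypotheses of \citet[Theorem 4.4]{yang2023}, for any $w_0\in(0,1]$. Take $d=1$, $g=0$, $s=w_0/12$, and
\[
f(x)=\begin{cases}-x,&x\le0,\\-2x,&0<x\le1,\\3|x-2|-5,&x>1.\end{cases}
\]
This function is continuous and coercive, with three pieces and kinks at $0$ and $1$. The original assumptions hold with $L_g=R_0=\eps_0=1$, $F_0=3$, $s_0=1/2$, $G=0$ and $J=\infty$, and $p^--p^+=1$ at both kinks. The original step size conditions, (\ref{eq:old1}) and (\ref{eq:old2}) below, become $s<1/6$ and $9s<w_0(1-3s(1-w_0))$. Both hold, since $9s=3w_0/4$ and $3s(1-w_0)\le1/16$.

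As long as the points $\bz^{(k+1)}$ stay to the left of $0$, all iterations are accepted, and the increments $\Delta_k=\bx^{(k+1)}-\bx^{(k)}$ obey
\[
\Delta_1=s,\qquad \Delta_{k+1}=s+\min\Big\{1,\frac{t_k-1}{t_{k+1}}\Delta_k\Big\}.
\]
Consider this recursion on its own; it does not involve $\bx^{(0)}$. For large $k$ it gives $\Delta_{k+1}\ge\min\{1+s,\Delta_k+s/2\}$. So there is $n$ such that $\Delta_k=1+s$ and $t_k(1+s)/t_{k+1}\ge1$ for all $k\ge n$. Put
\[
\bar x=-1-s+\frac{w_0s}{2},\qquad \bx^{(0)}=\bar x-\sum_{k=1}^{n-1}\Delta_k .
\]
The first $n-1$ iterations follow the recursion, so $\bx^{(n)}=\bar x$. Then
\[
\bw^{(n)}=\bar x+1<0,\qquad \bz^{(n+1)}=\bar x+1+s=\frac{w_0s}2>0.
\]
The surrogate $f_1(x)=-x$ decreases, but (\ref{eq:veto}) holds, so iteration $n$ is vetoed. Next, $\bu^{(n+1)}=\bar x+t_n(1+s)/t_{n+1}\ge\bar x+1$. Thus $\bw^{(n+1)}=\bar x+1$ again, and the same veto repeats forever. We get $\Omega=\{\bar x\}$, whereas $F(\bar x)>0=\inf_{\cR_1}F$ and $F'(\bar x)=-1$. The limit is neither optimal on its piece nor critical.

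The step that fails in \citet{yang2023} is in the proof of their Lemma B.5. It takes the projection of a point beyond $q$ to be $q$, which is true only if the current iterate is within $R_0$ of $q$.

\section{CONCLUSION}

The convergence of PPGD follows from the fact that each coordinate crosses each endpoint in one direction only, together with the standard analysis of monotone FISTA. The veto was introduced to guarantee a fixed decrease at each change of pieces, and it is the sole cause of stalling. Our proof never relies on it, so deleting the veto altogether is a second valid repair.

\appendix

\section{More details about the original statement}\label{sec:details}

This section compares our setting with that of \citet{yang2023}. The proofs in Appendix~\ref{sec:proofs} do not depend on it.

\subsection{The Step Size}

Let $C$ be the least value of $p^--p^+$ over the kinks. The original theorem requires
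\begin{gather}
s<\min\Big\{\frac1{L_g},\ \frac{s_0}{G+F_0},\ \frac{\eps_0}{L_gH},\ \frac{\eps_0}{L_g(1-w_0)(G+F_0)},\ \frac{J}{F_0G+G^2/2},\ \frac{J}{2F_0(G+F_0)}\Big\},\label{eq:old1}\\
sH(G+sL_gH)<\min\big\{sCw_0\big(\eps_0-sL_g(1-w_0)(G+F_0)\big),\ J-2sF_0(G+F_0)\big\}.\label{eq:old2}
\end{gather}
Here (\ref{eq:old2}) is the last bound in their definition of $s_1$, with the square root cleared. Condition (\ref{eq:step}) keeps only the first two entries of (\ref{eq:old1}) and the second entry of (\ref{eq:old2}). It does not involve $C$, $\eps_0$ or $w_0$.

For the capped-$\ell^1$ penalty, $C=\lambda\le H$, so (\ref{eq:old2}) forces $\eps_0>G+sL_gH$. One of $p^\pm$ is zero at each kink. If a coordinate left through a kink $q$, we would have $|q-\bw_i^{(k)}|\le sH$ by Lemma~\ref{lem:step}(a), and Assumption~\ref{as:kink} would give $\eps_0\le G+sL_gH$. So under (\ref{eq:old2}) no coordinate ever leaves, and there are no vetoes.

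\subsection{Three Definitions}

\emph{The bound $G$.} It is introduced as a bound for $\norm{\nabla g}$ on an enlargement of $\cL$ that contains every $\bw^{(k)}$. The printed formula for the enlargement has a supremum where a distance is meant. It also uses the Euclidean norm, although (\ref{eq:w}) controls only the maximum norm. Definition (\ref{eq:G}) has the intended property.

\emph{The constant $s_0$.} It is introduced as a small radius within which $f$ is differentiable on either side of each endpoint. The proof of their Lemma B.2 also uses $f(q+r)\le f(q)+p^+r$ within this radius. We require only the weaker (\ref{eq:s0}), which holds for all sufficiently small $s_0$. Without such a restriction, an accepted step across a kink can increase $F$.

\emph{Single-point pieces.} Line 12 of their Algorithm 2, read literally, resets a coordinate to $q$ only if it already equals $q$. The proofs of their Lemmas B.3 and 4.1 stop a coordinate at $q$ whenever the next piece is $\{q\}$. We follow these proofs.

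\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
We treat the right endpoint $q$ of $\cR_m$, so that $\bw_i\le q$. The left endpoint is symmetric. Put $b=\bw_i-s\nabla_i g(\bw)$.

(a) Suppose $q$ is a wall and $\bz_i>q$. Then $f_m$ is constant near $\bz_i$, so $\bz_i=b$ and $0<b-q\le sG$. Since (\ref{eq:step}) gives $sG^2<J$,
\[
f_m(q)+\frac{(q-b)^2}{2s}<f(q)+J\le f_m(\bz_i),
\]
which contradicts the minimality of $\bz_i$. So $\phi_m(\bz_i)=f_m(\bz_i)$. As $\phi_m\ge f_m$, it follows that $\bz_i=\prox_{s\phi_m}(b)$, that is,
\begin{equation}\label{eq:opt}
\bz_i-\bw_i=-s\big(\nabla_i g(\bw)+\xi\big)\quad\text{for some }\xi\in\partial\phi_m(\bz_i).
\end{equation}
Multiply (\ref{eq:opt}) by $\bz_i-\bw_i$ and use $\xi(\bw_i-\bz_i)\le\phi_m(\bw_i)-\phi_m(\bz_i)\le F_0|\bz_i-\bw_i|$. This gives the bound on $|\bz_i-\bw_i|$. In particular, at most one endpoint lies between $\bw_i$ and $\bz_i$, so a coordinate leaving to the right leaves through $q$.

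(b) Here $\bz_i\ge q$, so $\xi=p^-$. Let $\tilde\bw$ be $\bw$ with its $i$-th coordinate replaced by $q$. By $sL_g\le1$ and (\ref{eq:opt}),
\[
s\big(\nabla_i g(\tilde\bw)+p^-\big)\le s\big(\nabla_i g(\bw)+p^-\big)+(q-\bw_i)=q-\bz_i\le0.
\]

(c) Every subgradient of $\phi_m$ is at most its final slope $p^-$. So (\ref{eq:opt}) and (\ref{eq:exit}) give $\bz_i-\bw_i\ge-s(\nabla_i g(\bw)+p^-)\ge s\eps_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
By induction we may assume $\bx^{(k)}\in\cL$. Then $\norm{\nabla g(\bw^{(k)})}\le G$ by (\ref{eq:w}) and (\ref{eq:G}), and Lemma~\ref{lem:step} applies. Write $\bw=\bw^{(k)}$, $\bz=\bz^{(k+1)}$, $\bx^+=\bx^{(k+1)}$ and $\delta=s(G+F_0)$. It suffices to show $F(\bx^+)\le F_{P(\bx^{(k)})}(\bz)$ for an accepted iteration.

Fix $i$ and let $m=P(\bx_i^{(k)})$. If coordinate $i$ does not leave, then $f(\bx_i^+)=f_m(\bz_i)$. If it leaves through $q$, then $\bx_i^+$ lies in the adjacent piece and $|\bx_i^+-q|\le|\bz_i-q|\le\delta<s_0$. At a kink, (\ref{eq:s0}) gives $f(\bx_i^+)\le f_m(\bz_i)$. At a drop,
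\[
f(\bx_i^+)\le f(q)+F_0\delta\le f_m(\bz_i)-(J-2F_0\delta).
\]
If no coordinate leaves through a drop, then $\bx^+=\bz$ and we are done. Otherwise the gain at one drop covers the change in $g$. Indeed, $\norm{\bz-\bw}\le sH$ by Lemma~\ref{lem:step}(a), and each $\bx_i^+$ lies between $\bw_i$ and $\bz_i$. So convexity and (\ref{eq:step}) give
\[
g(\bx^+)-g(\bz)\le\norm{\nabla g(\bx^+)}\,\norm{\bx^+-\bz}\le(G+sL_gH)\,sH<J-2F_0\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:veto}}

\begin{proof}
Suppose there are infinitely many vetoes. Then some coordinate $i$ leaves through the same kink $q$ in infinitely many vetoed iterations $k\ge k_1$. By symmetry, let $q$ be the right endpoint of $\cR_{\bm_i^*}$. Put
\[
a_k=\bw_i^{(k)}-\bx_i^{(k)},\qquad \rho_k=\min\{R_0,\,q-\bx_i^{(k)}\}\ge0 .
\]
Then $a_k\le\rho_k$, and $\rho_k$ is bounded because $\bx^{(k)}\in\cL$. By Lemma~\ref{lem:step}(b) and (c),
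\begin{equation}\label{eq:push}
\bz_i^{(k+1)}-\bx_i^{(k)}\ge a_k+s\eps_0\qquad\text{for all }k\ge k_1.
\end{equation}
Since $\bx^{(k+1)}\in\{\bx^{(k)},\bz^{(k+1)}\}$, (\ref{eq:u}) reads $\bu^{(k+1)}-\bx^{(k+1)}=\theta_k(\bz^{(k+1)}-\bx^{(k)})$, where $\theta_k$ is $t_k/t_{k+1}$ or $(t_k-1)/t_{k+1}$. In both cases $\theta_k\in[0,1]$ and $\theta_k\to1$. Hence, for all large $k$,
\begin{equation}\label{eq:rec}
a_{k+1}\ge\min\{\rho_{k+1},\,\theta_k(a_k+s\eps_0)\}\ge\min\{\rho_{k+1},\,a_k+s\eps_0/2\}.
\end{equation}

By (\ref{eq:rec}), eventually $a_k\ge0$. From then on, by (\ref{eq:push}), each accepted iteration increases $\bx_i^{(k)}$ by at least $s\eps_0$. As $\bx_i^{(k)}\le q$, the sequence $\bx^{(k)}$ is eventually a constant $\bar\bx$. So $\rho_k$ is eventually a constant $\rho$, and (\ref{eq:rec}) shows that $a_k=\rho$ for all large $k$.

Inequality (\ref{eq:veto}) holds infinitely often, and it fails when $\bw_i^{(k)}=q$. Therefore $\rho=R_0<q-\bar\bx_i$. The repair forbids a veto in which coordinate $i$ leaves with $a_k=R_0$, so this is not a run of repaired PPGD. Finally, increasing $\bar\bx_i$ slightly keeps the point in $\cC$, and the derivative of $F$ in that direction is at most $\nabla_i g(\bar\bx)+p^-\le-\eps_0$ by (\ref{eq:exit}). So the run stalls.
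\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Theorem~\ref{thm:oneway} gives (1) for any $k_0\ge k_1$. Suppose there are infinitely many vetoes. Then $f$ has a kink, and by Lemma~\ref{lem:veto} the run is unrepaired and stalls. Only (2) needs checking. Take $k_0\ge k_1$ such that $\bx^{(k)}$ is constant for $k\ge k_0$. The left side of (2) is then zero and the right side is nonnegative.

Now suppose there are finitely many vetoes. Choose $k_0\ge k_1$ after the last one, and so large that $t_{k_0}R_0\ge\operatorname{diam}\cL$.

\textbf{Step 1: rate and optimality.} The function $\Phi(\bx)=g(\bx)+\sum_i\phi_{\bm_i^*}(\bx_i)$ is convex and equals $F$ on $\cC$. Let $k\ge k_0$, $\bw=\bw^{(k)}$ and $\bz=\bz^{(k+1)}$. By Lemma~\ref{lem:step}(a), $\Phi(\bz)=F_{\bm^*}(\bz)$. The iteration is accepted or rejected, so $F(\bx^{(k+1)})\le\Phi(\bz)$. By the same lemma, $\bz$ minimizes the $(1/s)$-strongly convex function
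\[
\Psi(\bx)=g(\bw)+\langle\nabla g(\bw),\bx-\bw\rangle+\frac{\norm{\bx-\bw}^2}{2s}+\sum_i\phi_{\bm_i^*}(\bx_i).
\]
We have $\Phi\le\Psi\le\Phi+\norm{\cdot-\bw}^2/(2s)$, because $sL_g\le1$ and $g$ is convex. Hence for every $\bc\in\cC$,
\begin{equation}\label{eq:three}
F(\bx^{(k+1)})+\frac{\norm{\bc-\bz}^2}{2s}\le\Psi(\bz)+\frac{\norm{\bc-\bz}^2}{2s}\le\Psi(\bc)\le F(\bc)+\frac{\norm{\bc-\bw}^2}{2s}.
\end{equation}
Put $\by^{(k)}=\bx^{(k-1)}+t_{k-1}(\bz^{(k)}-\bx^{(k-1)})$. This definition and (\ref{eq:u}) give
\begin{equation}\label{eq:y}
\bz=\bx^{(k)}+\frac{\by^{(k+1)}-\bx^{(k)}}{t_k},\qquad \bu^{(k)}=\bx^{(k)}+\frac{\by^{(k)}-\bx^{(k)}}{t_k}.
\end{equation}
Fix $\bv\in\cC\cap\cL$ and take $\bc=\bx^{(k)}+(\bv-\bx^{(k)})/t_k$. This point lies in $\cC$ and within $R_0$ of $\bx^{(k)}$, so it lies in the box onto which (\ref{eq:w}) projects. Thus $\norm{\bc-\bw}\le\norm{\bc-\bu^{(k)}}$. Now (\ref{eq:three}), (\ref{eq:y}) and the convexity of $F$ on $\cC$ yield
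\[
F(\bx^{(k+1)})+\frac{\norm{\bv-\by^{(k+1)}}^2}{2st_k^2}\le\Big(1-\frac1{t_k}\Big)F(\bx^{(k)})+\frac{F(\bv)}{t_k}+\frac{\norm{\bv-\by^{(k)}}^2}{2st_k^2}.
\]
Subtract $F(\bv)$, multiply by $t_k^2$, and use $t_k^2-t_k=t_{k-1}^2$. We find that
\[
E_k(\bv)=t_{k-1}^2\big(F(\bx^{(k)})-F(\bv)\big)+\frac{\norm{\bv-\by^{(k)}}^2}{2s}
\]
is nonincreasing for $k\ge k_0$. In particular,
\begin{equation}\label{eq:rate}
F(\bx^{(k)})-F(\bv)\le E_{k_0}(\bv)/t_{k-1}^2\qquad(k>k_0).
\end{equation}
Since $\bv\in\cC\cap\cL$ is arbitrary, $F(\bx^{(k)})\to\inf_\cC F$. So the run does not stall, which completes (4). By lower semicontinuity, every $\bx^*\in\Omega$ satisfies $F(\bx^*)=\inf_\cC F$ and lies in $\cL$. Taking $\bv=\bx^*$ in (\ref{eq:rate}) gives (2), because $E_{k_0}(\bx^*)=U^{(k_0)}\ge0$ and $t_{k-1}\ge k/2$.

\textbf{Step 2: local minimality.} Let $\bx^*\in\Omega$. Both terms of $E_k(\bx^*)$ are nonnegative, so $\by^{(k)}$ is bounded. So is $\bx^{(k)}$, and (\ref{eq:y}) gives
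\[
\norm{\bz^{(k+1)}-\bw^{(k)}}\le\norm{\bz^{(k+1)}-\bx^{(k)}}+\norm{\bu^{(k)}-\bx^{(k)}}\to0 .
\]
By Lemma~\ref{lem:step}(c), no piece $\cR_{\bm_i^*}$ has an exit for $i$. Suppose some $\bx_i^*$ were a kink. By Definition~\ref{def:piecewise} it would be the right endpoint of its piece. Minimality over $\cC$ would give $\nabla_i g(\bx^*)+p^-\le0$, making it an exit. Hence each $\bx_i^*$ is an interior point or a wall of its piece.

A point near $\bx^*$ but outside $\cC$ therefore has a coordinate just beyond a wall, where $f$ jumps up by at least $J$. The other terms of $F$ are lower semicontinuous, so $F>F(\bx^*)$ at all such points close enough to $\bx^*$. On $\cC$ we already have $F\ge F(\bx^*)$. Thus $\bx^*$ is a local minimizer of $F$, and Fermat's rule completes (3).
\end{proof}

\end{document}
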